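\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textit{A Rate-Independent Frozen-Time Stability Theorem\\ for Piecewise LTV Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{\mdseries
Linear time-varying (LTV) models are often built by interpolating matrices on a time grid and are then analyzed with time frozen. This practice is known to be unreliable, and its classical justifications require slow variation. We show that for interpolated models a condition on the grid can replace slow variation. Suppose that an $n$-dimensional system is polynomial of degree at most $d$ in time on each grid interval, and that every frozen system, including those between grid points, obeys the bound $Ke^{-\lambda s}$. Then each interval multiplies the decay $e^{-\lambda t}$ by at most $e^{g}$, where $g\le 53\,n^{7/2}dK$, whatever the size of the matrices and their rate of change. A grid spacing above $g/\lambda$ therefore guarantees exponential stability, and it validates a frozen-time gain margin when the frozen bound holds throughout that margin. For every fixed $n\ge3$ and all $K\ge2$, the linear dependence on $d$ and $K$ is optimal. For $n\ge 3$ and $K\ge n^{12}d$, the worst-case $g$ is of order $n^2dK$ and the critical grid spacing is of order $n^2dK/\lambda$, up to absolute constants. The proofs use a well-conditioned Lyapunov function that is rational in the system matrix and a trace inequality for kernels of finite rank.
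}
\end{abstract}

\section{Introduction}

Linearizing a plant at a grid of instants along a trajectory and interpolating the results gives a piecewise LTV system. Its stability margins are commonly computed by freezing time, although a system whose frozen matrices are all Hurwitz can be unstable \cite{rosenbrock}. Ahmed, Khan and Riaz \cite{akr} singled out the linearly interpolated class and derived sufficient linear matrix inequalities for its nominal and robust stability. On a launch vehicle model they observed large oscillations at the frozen-time gain margin. Their work raises the question answered here: how wrong can the frozen-time method be on this class?

The general frozen-time criteria do not settle this question, because they restrict the variation of the system matrix $\mathcal A(t)$. Suppose that the frozen systems obey the bound $Ke^{-\lambda s}$. The results of \cite{desoer,coppel,ilchmann} ask for a small derivative. Coppel's bound on $\|\dot{\mathcal A}\|$, for example, is of order $\lambda^2/(K\log K)$. The more recent criteria of \cite{gao,liu} ask for small average total variation, with a threshold that also involves $\sup\|\mathcal A\|$. For an interpolated model, the grid spacing needed by these criteria grows without bound with the difference between consecutive matrices. This difference can be very large when the model contains fast or flexible modes.

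Bounds that do not involve the speed of variation are known in special situations. Freedman and Zames \cite{fz} treated a scalar time-varying gain in a time-invariant loop through its logarithmic variation. In the theory of hyperbolic equations, D'Ancona and Spagnolo \cite{ds} proved that a uniformly symmetrizable analytic family has a smooth symmetrizer. For systems with imaginary spectrum this gives a bound valid at every speed, with a constant that depends on the family. Colombini and M\'etivier \cite{cm} gave counterexamples with smooth coefficients. We know of no earlier bound that is uniform over all linearly interpolated systems with given $n$ and $K$.

In this paper we prove such a bound, for interpolation of any degree $d$. Let $e^{g}$ be the largest amplification that can occur on one grid interval when all frozen systems are bounded by $K$. We show that, for absolute constants $c,C>0$,
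\begin{equation}\label{eq:summary}
c\,n^2dK\;\le\; g\;\le\; C\min\{\,n^{7/2}dK,\;\; n^2dK+n^{14}d^2\,\},
\end{equation}
where the lower bound requires $n\ge3$ and $K\ge2$. Thus the frozen-time method errs by at most a fixed factor per grid interval. This factor can be exponential in $K$, already for linear interpolation between two $3\times3$ matrices. The bounds match in all three parameters when $K\ge n^{12}d$. For smaller $K$ they determine the dependence on $d$ and $K$ for each fixed $n$, and they leave the power of $n$ between $2$ and $7/2$.

The upper bounds rest on two tools. The first is a Lyapunov function in the spirit of the Kreiss matrix theorem \cite{kreiss}; see \cite{similarity} for recent similarity bounds for a single matrix. What matters here is that our function is also a rational function of the matrix, of low degree. The second is a trace inequality for kernels of finite rank. It takes the role that Spijker's lemma \cite{spijker} has for rational functions of one variable.

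Section II describes the systems and collects these tools. Section III proves the transient bound and its consequences for nominal and robust stability. Section IV constructs the systems that give the lower bounds, and Section V concludes.

\section{Piecewise LTV Systems}

Vectors carry the Euclidean norm $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a function $y$ on $[0,\infty)$ we write $\|y\|_\infty=\sup_s|y(s)|$. The letter $C$ denotes absolute constants that may change from line to line.

A \emph{piecewise LTV system of degree $d\ge1$} is a system
\begin{equation}\label{eq:sys}
\dot x=\mathcal A(t)x,\qquad x\in\R^n,\quad t\ge t_0,
\end{equation}
in which $\mathcal A$ is a polynomial of degree at most $d$ on each interval $[t_{k-1},t_k)$ of a grid $t_0<t_1<\cdots$. Either $t_k\to\infty$, or the grid is finite and $\mathcal A$ is constant after its last point. Jumps at grid points are allowed. The class of \cite{akr} is the continuous case with $d=1$ and a finite grid. Higher degrees arise from splines, or from an interpolated controller acting on an interpolated plant. The transition matrix is denoted by $\Phi(t,s)$.

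We say that \eqref{eq:sys} has the \emph{frozen bound} $(K,\lambda)$ if
\begin{equation}\label{eq:frozen}
\|e^{s\mathcal A(t)}\|\le Ke^{-\lambda s}\qquad\text{for all } s\ge0,\ t\ge t_0 .
\end{equation}
Let $\#(s,t)$ be the number of grid points in $(s,t)$. The grid has \emph{average spacing at least $\tau$} if $\#(s,t)\le N_0+(t-s)/\tau$ for some $N_0$ and all $t\ge s$. The quantity to be determined is
\begin{equation}\label{eq:g}
g(n,d,K)\triangleq\sup\ \log\|\Phi_A(1,0)\| .
\end{equation}
Here $\Phi_A$ is the transition matrix of $\dot x=A(t)x$, and the supremum is over all real $n\times n$ matrix polynomials $A$ of degree at most $d$ with
\begin{equation}\label{eq:K}
\|e^{sA(t)}\|\le K\qquad\text{for all } s\ge0,\ t\in[0,1].
\end{equation}
Condition \eqref{eq:K} is unchanged when $A$ is multiplied by a positive number, so \eqref{eq:g} covers intervals of every length.

Let $p$ be a monic Hurwitz polynomial of degree $n$ with complex coefficients. Let $\mathcal S_p\subset L^2(0,\infty)$ be the space of scalar solutions of $p(d/ds)y=0$. Each $y\in\mathcal S_p$ has Laplace transform $(r_0+\dots+r_{n-1}z^{n-1})/p(z)$, and we call $r\in\C^n$ the \emph{numerator} of $y$. Let $T$ be the operator $d/ds$ on $\mathcal S_p$, with the $L^2$ inner product. We recall three known results.

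\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] \textup{(Minimal interpolation \cite{sarason})} For every polynomial $f$ there is a rational function $\varphi$ of degree at most $n-1$ with $\varphi(T)=f(T)$ and $\sup_{\operatorname{Re}z\le0}|\varphi(z)|=\|f(T)\|$.
\item[(ii)] \textup{(Matrix Fej\'er--Riesz theorem \cite{rosenblum})} A positive definite matrix trigonometric polynomial of degree at most $m$ equals $E(\theta)E(\theta)^*$ for some square $E(\theta)=\sum_{k=0}^mE_ke^{ik\theta}$.
\item[(iii)] \textup{(Rational Bernstein inequality \cite{be})} Let $u,v$ be polynomials of degree at most $N$, where $v$ has no zero on the unit circle, and let $f(\theta)=u(e^{i\theta})/v(e^{i\theta})$. Then $|f'(\theta)|\le b(\theta)\max|f|$, where
\begin{equation}\label{eq:b}
b(\theta)=\sum_{k=1}^N\frac{1-|w_k|^2}{|e^{i\theta}-w_k|^2},\qquad \int_{-\pi}^{\pi}b=2\pi N,
\end{equation}
and the points $w_k$ of the open unit disc depend only on $v$ and $N$.
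\end{enumerate}
\end{lemma}

In (iii) the $w_k$ are the zeros of $v$, reflected into the disc where necessary, together with $N-\deg v$ copies of $0$. The case $\deg v<N$ follows by replacing $v(z)$ with $v(z)(1-\varepsilon z)^{N-\deg v}$ and letting $\varepsilon\to0$.

The next lemma supplies the Lyapunov function. Its constants do not depend on the time scales present in $p$. The matrix $\Sigma_0$ is the classical Hermite matrix; see \cite{parks} for its Lyapunov interpretation.

\begin{lemma}\label{lem:norm}
There are $n\times n$ matrices $\Sigma_0(p)$ and $\Sigma(p)$ whose entries are polynomials of degree at most two in the coefficients of $p$ and their conjugates, and which have the following properties for every Hurwitz $p$. Both are positive definite. If $y\in\mathcal S_p$ has numerator $r$, then $\int_0^\infty|y|^2=r^*\Sigma_0^{-1}r$. The norm $\|y\|_p^2\triangleq r^*\Sigma^{-1}r$ does not increase under the shifts $y\mapsto y(\cdot+h)$, $h\ge0$, and
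\begin{equation}\label{eq:equiv}
n^{-1/2}\|y\|_\infty\le\|y\|_p\le 2n\|y\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Fix an $L^2$-orthonormal basis of $\mathcal S_p$ and write $y(0)=a^*y$. The characteristic polynomial of $T$ is $p$, and integration by parts gives $T+T^*=-aa^*$. In particular $\|e^{sT}\|\le1$ for $s\ge0$. Since $y(s)=a^*e^{sT}y=\tr(e^{sT}ya^*)$, we may define
\begin{equation}\label{eq:quot}
\|y\|_p\triangleq\min\{\|X\|_F:\ y(s)=\tr(e^{sT}X)\text{ for all }s\ge0\}.
\end{equation}
Replacing $X$ by $e^{hT}X$ shows that shifts are contractive. The Cauchy--Schwarz inequality gives the left half of \eqref{eq:equiv}.

For the right half, every linear functional on $\mathcal S_p$ has the form $\ell_f(y)=(f(d/ds)y)(0)=\tr(f(T)X)$ with $f$ a polynomial. Its norm with respect to \eqref{eq:quot} is $\|f(T)\|_F$. Take $\varphi$ from Lemma~\ref{lem:known}(i) and write $\varphi(z)=\varphi(\infty)+\int_0^\infty h(s)e^{sz}ds$. We use the standard Hankel bound on $\int|h|$ \cite{gcp}. The operator with kernel $h(s+u)$ has rank at most $n-1$ and norm at most $\|f(T)\|$. Setting $u=s$ in its singular value expansion gives $\int_0^\infty|h(2s)|\,ds\le(n-1)\|f(T)\|$. Hence
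\[
|\ell_f(y)|=\Big|\varphi(\infty)y(0)+\int_0^\infty hy\Big|\le(2n-1)\|f(T)\|_F\|y\|_\infty ,
\]
and duality completes the proof of \eqref{eq:equiv}.

Now write $\adj(zI-T)=\sum_jC_jz^j$. The numerator of $y$ is given by $r_j=a^*C_jy=\tr(C_jX)$. So the $L^2$ norm and the norm \eqref{eq:quot} have the stated form, with the positive definite Gram matrices $(\Sigma_0)_{ij}=a^*C_iC_j^*a$ and $\Sigma_{ij}=\tr(C_iC_j^*)$. To compute them, put $R=(zI-T)^{-1}$, $\tilde R=(wI-T^*)^{-1}$ and $\bar p(w)=\det(wI-T^*)$. Then
\begin{equation}\label{eq:res}
R+\tilde R=(z+w)R\tilde R+Raa^*\tilde R=(z+w)\tilde RR+\tilde Raa^*R .
\end{equation}
Moreover $1-a^*Ra=\det(zI+T^*)/p(z)=(-1)^n\bar p(-z)/p(z)$, and likewise $1-a^*\tilde Ra=(-1)^np(-w)/\bar p(w)$. Multiplying \eqref{eq:res} by $a^*$ on the left and $a$ on the right gives
\[
(z+w)\,a^*R\tilde Ra=(z+w)\,a^*\tilde RRa=1-(1-a^*Ra)(1-a^*\tilde Ra).
\]
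Taking the trace of \eqref{eq:res} gives $(z+w)\tr(R\tilde R)=p'(z)/p(z)+\bar p'(w)/\bar p(w)-a^*\tilde RRa$. After multiplication by $p(z)\bar p(w)$ these identities read
\begin{align*}
\kappa_0(z,w)\triangleq\sum_{i,j}(\Sigma_0)_{ij}z^iw^j&=\frac{p(z)\bar p(w)-\bar p(-z)p(-w)}{z+w},\\
\sum_{i,j}\Sigma_{ij}z^iw^j&=\frac{p'(z)\bar p(w)+p(z)\bar p'(w)-\kappa_0(z,w)}{z+w}.
\end{align*}
Exact division by $z+w$ is a linear operation on coefficients, so the entries have degree at most two.
\end{proof}

For example, $p=z^2+2\alpha z+\omega^2$ gives $2\|y\|_p^2=|y(0)|^2+|y'(0)+\alpha y(0)|^2/(\alpha^2+\omega^2)$. The last tool is the trace inequality.

\begin{lemma}\label{lem:trace}
Let a bounded interval be partitioned into finitely many subintervals, and let $M(t,u)$ be constant on each product of two of them. If the matrix of these constants has rank at most $N$ and $|M(t,u)|\le1/|t-u|$, then $\int|M(u,u)|\,du\le8N$.
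\end{lemma}

\begin{proof}
Let $f_1,f_2,\dots$ be an $L^2$-orthonormal basis of the span of the step functions $M(\cdot,u)$. Put $F=\sum_k|f_k|^2$ and $G(u)=\int|M(t,u)|^2dt$. Then $\int F\le N$, and the Cauchy--Schwarz inequality gives
\[
|M(t,u)|^2\le F(t)G(u)\le\max\{8F(t),\,G(u)/8\}^2 .
\]
Therefore
\[
|M(t,u)|^2\le\min\{(8F(t))^2,(t-u)^{-2}\}+\min\{(G(u)/8)^2,(t-u)^{-2}\}.
\]
Since $\int_\R\min\{\alpha^2,v^{-2}\}\,dv=4\alpha$ for $\alpha\ge0$, integration in both variables gives $\int G\le32\int F+\frac12\int G$. Thus $\int G\le64N$, and $\int|M(u,u)|\,du\le\int\sqrt{FG}\le8N$.
\end{proof}

\section{Main Results}

We first estimate $g$ and deduce a stability criterion. We then turn to an uncertain gain. Throughout, $c=2\cdot10^{-6}$. No attempt is made to optimize absolute constants.

\subsection{Stability Analysis}

\begin{theorem}\label{thm:main}
For all $n,d\ge1$ and $K\ge1$,
\begin{align}
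g(n,d,K)&\le53\,n^{7/2}dK,\label{eq:up1}\\
g(n,d,K)&\le C\,(n^2dK+n^{14}d^2).\label{eq:up2}
\end{align}
If $n\ge3$ and $K\ge2$, then $g(n,d,K)\ge c\,n^2dK$. In particular, $g(n,d,K)$ lies between two absolute multiples of $n^2dK$ whenever $n\ge3$ and $K\ge n^{12}d$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:example} in Section IV. For the upper bounds, let $A$ satisfy \eqref{eq:K}. Replacing $A$ by $A-\varepsilon I$ and letting $\varepsilon\to0$ at the end, we may assume that $A(t)$ is Hurwitz on $[0,1]$. Put
\[
m=2nd,\qquad N=2nm=4n^2d,\qquad \Lambda=2n^{3/2}.
\]

\emph{Step 1: coordinates in which the frozen flow is contractive.}
Let $t(\theta)=(1-\cos\theta)/2$ and $p_\theta(z)=\det(zI-A(t(\theta)))$. A prime denotes $d/d\theta$. By Lemma~\ref{lem:norm}, $\Sigma(p_\theta)$ is a positive definite trigonometric polynomial of degree at most $m$. Factor it as $E(\theta)E(\theta)^*$ by Lemma~\ref{lem:known}(ii). The element of $\mathcal S_{p_\theta}$ with numerator $E(\theta)v$ then has $\|\cdot\|_{p_\theta}$-norm $|v|$. Hence the matrix $D(\theta)$ of $d/ds$ in the coordinates $v$ satisfies $D+D^*\preceq0$.

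For $r\in\C^n$, let $|r|_\theta$ be the supremum norm of the element of $\mathcal S_{p_\theta}$ with numerator $r$. For $\xi\in\C^{n\times n}$, let $Y_\theta\xi$ be the $\C^n$-valued function of $s$ whose $j$th component has the $j$th column of $E(\theta)\xi$ as its numerator. The scalar function $u^\top Y_\theta\xi$ has numerator $E(\theta)\xi u$. So \eqref{eq:equiv} gives
\begin{equation}\label{eq:Y}
\frac{|v|}{2n}\le|E(\theta)v|_\theta\le\sqrt n\,|v|,\qquad
\frac{\|\xi\|}{2n}\le\|Y_\theta\xi\|_\infty\le\sqrt n\,\|\xi\| .
\end{equation}

Let $\mathcal T$ be the space of $\C^n$-valued trigonometric polynomials of degree at most $m$. For $r\in\mathcal T$, the entries of
\[
E^{-1}r=\frac{(\adj E)\,e^{im\theta}r}{e^{im\theta}\det E}
\]
are quotients of polynomials in $e^{i\theta}$ of degree at most $(n+1)m\le N$, and the denominator does not depend on $r$. Applying Lemma~\ref{lem:known}(iii) to linear functionals of this vector, we get one function $b$ of the form \eqref{eq:b} such that
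\begin{equation}\label{eq:bern}
|(E^{-1}r)'(\theta)|\le b(\theta)\max|E^{-1}r|\qquad\text{for all } r\in\mathcal T .
\end{equation}

For $x\in\C^n$, let $R(\theta)[x]$ be the matrix whose $j$th column lists the coefficients in $z$ of the $j$th entry of $\adj(zI-A(t(\theta)))x$. Its columns belong to $\mathcal T$. Put $S(\theta)[x]=E(\theta)^{-1}R(\theta)[x]$. Then $(Y_\theta S(\theta)[x])(s)=e^{sA(t(\theta))}x$. By \eqref{eq:K}, \eqref{eq:Y} and \eqref{eq:bern},
\begin{equation}\label{eq:S}
n^{-1/2}|x|\le\|S(\theta)[x]\|\le2nK|x|,\qquad\|S'(\theta)[x]\|\le2nK\,b(\theta)|x| .
\end{equation}

Now let $x$ be a nonzero solution of $\dot x=A(t)x$, regarded as a function of $\theta\in[0,\pi]$, and put $\xi=S(\theta)[x]$. Since $S[Ax]=DS[x]$,
\begin{equation}\label{eq:xi}
\xi'=t'D\xi+S'[x].
\end{equation}
On $[0,\pi]$ we have $t'\ge0$, so the transition matrices of $t'D$ are contractions. By \eqref{eq:S}, $\|S'[x]\|\le\Lambda Kb\|\xi\|$. Variation of constants and Gronwall's inequality give
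\begin{equation}\label{eq:crude}
\log\frac{\|\xi(\theta_2)\|}{\|\xi(\theta_1)\|}\le\Lambda K\int_{\theta_1}^{\theta_2}b,\qquad0\le\theta_1\le\theta_2\le\pi .
\end{equation}
Converting from $x$ to $\xi$ and back costs a factor $\Lambda K$ by \eqref{eq:S}. Hence $\log\|\Phi_A(1,0)\|\le\log(\Lambda K)+2\pi N\Lambda K\le53\,n^{7/2}dK$. This proves \eqref{eq:up1}. The remaining steps remove the factor $\Lambda$ from the leading term.

\emph{Step 2: a finer bound on the forcing term.}
Define
\[
\beta(\theta)=\sup\{\,|r'(\theta)|_\theta:\ r\in\mathcal T,\ r(\theta)=0,\ |r(\vartheta)|_\vartheta\le1\text{ for all }\vartheta\,\}.
\]
If $r(\theta)=0$, then $r'(\theta)=E(\theta)(E^{-1}r)'(\theta)$. So \eqref{eq:Y} and \eqref{eq:bern} give $\beta\le\Lambda b$.

Fix $\theta$, the values $x$ and $\xi$ at $\theta$, and a unit vector $u$. The function $r(\vartheta)=(R(\vartheta)[x]-E(\vartheta)\xi)u$ belongs to $\mathcal T$ and vanishes at $\theta$. It satisfies $|r(\vartheta)|_\vartheta\le K|x|+\sqrt n\|\xi\|$ for all $\vartheta$, and $r'(\theta)=E(\theta)S'(\theta)[x]u$. Taking the supremum over $u$ yields
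\begin{equation}\label{eq:force}
\|Y_\theta S'(\theta)[x]\|_\infty\le\beta(\theta)\big(K|x|+\sqrt n\|\xi\|\big).
\end{equation}

\emph{Step 3: a partition of $[0,\pi]$.}
Write $w_k=(1-\eta_k)e^{i\phi_k}$ in \eqref{eq:b}, with $0<\eta_k\le1$, and let $\rho_k(\theta)$ be the distance from $\theta$ to $\phi_k$ modulo $2\pi$. We have $|e^{i\theta}-w_k|\ge\max\{\eta_k,\rho_k/\pi\}$. So the $k$th term of $b$ is at most $\min\{2/\eta_k,\,2\pi^2\eta_k/\rho_k^2\}$. Use the first bound on the arc $\rho_k\le\Lambda^3\eta_k$ and the second outside it. This gives $b\le b_1+b_2$ with $b_1,b_2\ge0$, where $b_1$ is a step function with at most $2N$ jumps and
\begin{equation}\label{eq:b12}
\int_0^\pi b_1\le4\Lambda^3N,\qquad\int_0^\pi b_2\le4\pi^2N/\Lambda^3 .
\end{equation}
The jumps cut $[0,\pi]$ into at most $2N+1$ cells. Divide each cell into $3+\lceil\Lambda\int_{\mathrm{cell}}b_1\rceil$ equal open intervals. Call the first and last interval of each cell \emph{exceptional} and the others \emph{regular}. There are at most $C\Lambda^4N$ intervals $J$, and each satisfies $\Lambda\int_Jb_1\le1$. Consequently
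\begin{equation}\label{eq:exc}
\sum_{J\text{ exceptional}}\Lambda\int_Jb\le CN .
\end{equation}
A regular interval has a neighbor of its own length on each side. It follows that two nonadjacent regular intervals are separated by at least the larger of their lengths. It also follows that the concave nonnegative function $t'=\frac12\sin\theta$ varies by a factor of at most $2$ on a regular interval.

\emph{Step 4: a majorant of $\beta$.}
For regular $J$ put $s_J=\sup_J\min\{\beta,\Lambda b_1\}$ and $\beta_J=1+s_J$. Then $s_J\le1/|J|$, and $\beta\le\beta_J+\Lambda b_2$ on $J$. We claim that
\begin{equation}\label{eq:major}
\sum_{J\text{ regular}}\beta_J|J|\le CN .
\end{equation}
By the definition of $\beta$ and scaling, there are $\theta_J\in J$ and $r_J\in\mathcal T$ with
\[
r_J(\theta_J)=0,\qquad\sup_\vartheta|r_J(\vartheta)|_\vartheta\le1,\qquad|r_J'(\theta_J)|_{\theta_J}=s_J/2 .
\]
Write $r_J(\theta)=(e^{i\theta}-e^{i\theta_J})q_J(\theta)$. Every $q_J$ has frequencies in $\{-m,\dots,m-1\}$, so all the $q_J$ lie in one space of dimension $2mn=N$. Since $|q_J(\theta_J)|_{\theta_J}=s_J/2$, there is a linear functional $\ell_J$ on $\C^n$, of norm at most one for $|\cdot|_{\theta_J}$, with $\ell_J(q_J(\theta_J))=s_J/2$.

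Number the regular intervals from left to right and keep those of one parity. For kept intervals $J,\tilde J$ define $M=\ell_J(q_{\tilde J}(\theta_J))$ on $J\times\tilde J$, and put $M=0$ elsewhere. This kernel has rank at most $N$. If $J\ne\tilde J$ and $(\theta,\vartheta)\in J\times\tilde J$, the separation property gives
\[
|M(\theta,\vartheta)|\le\frac1{|e^{i\theta_J}-e^{i\theta_{\tilde J}}|}\le\frac{\pi/2}{|\theta_J-\theta_{\tilde J}|}\le\frac{3\pi/2}{|\theta-\vartheta|}.
\]
On $J\times J$ the same final bound holds, because $M=s_J/2\le1/|J|$ there. Lemma~\ref{lem:trace} gives $\sum s_J|J|\le24\pi N$ for each parity. This proves \eqref{eq:major}.

\emph{Step 5: the energy estimate on a regular interval.}
Fix a regular $J$ and put $\sigma=K\beta_J/\inf_Jt'$, so that $K\beta_J\le\sigma t'\le2K\beta_J$ on $J$. We combine the norm of Step 1 with a damped Lyapunov integral, of the kind used as a symmetrizer in \cite{cnr}. For $\zeta\in\C^{n\times n}$ let
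\[
\mathcal V_\theta(\zeta)=\Lambda^{-2}\|\zeta\|_F^2+2\sigma\int_0^\infty e^{-2\sigma s}|(Y_\theta\zeta)(s)|^2ds=\tr(\zeta^*Q(\theta)\zeta).
\]
By \eqref{eq:Y} and $\|\zeta\|_F\le\sqrt n\|\zeta\|$,
\begin{equation}\label{eq:V}
\Lambda^{-2}\|\zeta\|_F^2\le\mathcal V_\theta(\zeta)\le2\|Y_\theta\zeta\|_\infty^2\le2n\|\zeta\|^2 .
\end{equation}
In particular $\|Q(\theta)\|\le2n$ for all real $\theta$.

Multiplication by $e^{-\sigma s}$ replaces $z$ by $z+\sigma$ in Laplace transforms, and this acts on numerators by a constant matrix $Z_\sigma$. By Lemma~\ref{lem:norm},
\[
Q=\Lambda^{-2}I+2\sigma E^*Z_\sigma^*\,\Sigma_0\big(p_\theta(\cdot+\sigma)\big)^{-1}Z_\sigma E .
\]
By Cramer's rule, the entries of $Q$ are quotients of trigonometric polynomials of degree at most $nm$, with a common denominator that does not vanish. Lemma~\ref{lem:known}(iii), applied to $u^*Qv$ for unit vectors $u,v$, gives
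\begin{equation}\label{eq:Q}
\int_J\|Q'\|\le4\pi nN .
\end{equation}

Let $V(\theta)=\mathcal V_\theta(\xi(\theta))$ and differentiate it using \eqref{eq:xi}. The term $t'D\xi$ does not increase the Frobenius norm. In the integral it acts as $t'\,d/ds$, and we integrate by parts using $(Y_\theta\xi)(0)=x$. The term $S'[x]$ is estimated by the Cauchy--Schwarz inequality, \eqref{eq:V} and \eqref{eq:force}. The result is
\[
V'\le4K\beta_JV-2K\beta_J|x|^2+2\sqrt{2V}\,(\beta_J+\Lambda b_2)\big(K|x|+\sqrt n\|\xi\|\big)+\Lambda^2\|Q'\|V .
\]
The leading forcing term is absorbed by the dissipation, since
\[
2\sqrt{2V}\,K\beta_J|x|\le2K\beta_J|x|^2+K\beta_JV .
\]
In the other forcing terms we use $|x|\le\sqrt n\|\xi\|\le\Lambda^2\sqrt V$. This leaves
\[
V'\le\big[(5K+3\Lambda^2)\beta_J+6K\Lambda^3b_2+\Lambda^2\|Q'\|\big]V .
\]
By \eqref{eq:V} and \eqref{eq:Q}, the increase of $\log\|\xi\|^2$ across $J$ is at most
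\[
(5K+3\Lambda^2)\beta_J|J|+6K\Lambda^3\int_Jb_2+4\pi nN\Lambda^2+\log(2n\Lambda^2).
\]

We sum this over the at most $C\Lambda^4N$ regular intervals, using \eqref{eq:b12} and \eqref{eq:major}. On the exceptional intervals we use \eqref{eq:crude} and \eqref{eq:exc}. Altogether
\[
\log\|\Phi_A(1,0)\|\le\log(\Lambda K)+C(KN+n\Lambda^6N^2)\le C(n^2dK+n^{14}d^2),
\]
which is \eqref{eq:up2}.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $\lambda,\tau>0$ and $g=g(n,d,K)$.
\begin{enumerate}
\item[(a)] Every piecewise LTV system of degree $d$ with frozen bound $(K,\lambda)$ satisfies
\begin{equation}\label{eq:Phi}
\|\Phi(t,s)\|\le\exp\big(g\,(1+\#(s,t))-\lambda(t-s)\big),\qquad t\ge s\ge t_0 .
\end{equation}
If the grid has average spacing at least $\tau>g/\lambda$, the system is globally uniformly exponentially stable with decay rate $\lambda-g/\tau$.
\item[(b)] Let $n\ge3$, $K\ge2$ and $\tau\le c\,n^2dK/\lambda$. On the grid $t_k=k\tau$ there is a continuous periodic piecewise LTV system of degree $d$ that has the frozen bound $(K,\lambda)$ and an exponentially growing solution.
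\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $(u,v)$ contains no grid point, the polynomial $A(t)=(v-u)\big(\mathcal A(u+t(v-u))+\lambda I\big)$, extended by continuity to $[0,1]$, satisfies \eqref{eq:K}. So $\|\Phi(v,u)\|\le e^{g-\lambda(v-u)}$. Multiplying these bounds gives \eqref{eq:Phi}.

(b) Theorem~\ref{thm:example} provides a real polynomial $A$ of degree at most $d$ that satisfies \eqref{eq:K} and for which
\[
\Psi=e^{A(1)/20}\,\Phi_A(1,0)\,e^{A(0)/20}
\]
has norm greater than $\exp(14c\,n^2dK)$. Choose a real unit vector $v$ with $|\Psi v|=\|\Psi\|$, and a real skew-symmetric $\Omega$ with $e^\Omega\Psi v=\|\Psi\|v$. Define a continuous function $\mathcal B$ of period $14\tau$ as follows. On the first grid interval it moves linearly from $0$ to $A(0)/(10\tau)$. On the next ten it equals $A((t-\tau)/(10\tau))/(10\tau)$. On the last three it moves linearly to $0$, then to $\Omega/\tau$, then back to $0$.

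Every value of $\mathcal B$ is skew-symmetric or a nonnegative multiple of a value of $A$. Hence $\mathcal A=\mathcal B-\lambda I$ has the frozen bound $(K,\lambda)$. Its monodromy matrix is $e^{-14\lambda\tau}e^\Omega\Psi$, which has the eigenvalue $e^{-14\lambda\tau}\|\Psi\|>1$.
\end{proof}

\begin{remark}
Call the infimum of the spacings that guarantee stability of every system with frozen bound $(K,\lambda)$ the \emph{critical spacing}. For $n\ge3$ and $K\ge2$ it lies between $c\,n^2dK/\lambda$ and $g/\lambda$. It is therefore of order $n^2dK/\lambda$ when $K\ge n^{12}d$.
\end{remark}

\begin{remark}
On a finite grid, as in \cite{akr}, exponential stability is equivalent to the last matrix being Hurwitz. The information in that case is the transient bound \eqref{eq:Phi}. Note also that \eqref{eq:frozen} is required between the grid points as well as at them.
\end{remark}

\subsection{Robust Stability Analysis}

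Following \cite{akr}, consider the uncertain system
\begin{equation}\label{eq:unc}
\dot x=[\mathcal A(t)+\delta\,\mathcal B(t)]x,\qquad\delta\in[1/\Delta,\Delta],
\end{equation}
where $\mathcal A$ and $\mathcal B$ are piecewise polynomial of degree at most $d$ on a common grid. The same threshold decides whether a frozen-time gain margin can be trusted.

\begin{theorem}\label{thm:robust}
Let $\lambda,\tau>0$ and $\Delta>1$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:unc} has the frozen bound $(K,\lambda)$ for every $\delta\in[1/\Delta,\Delta]$, and that the grid has average spacing at least $\tau>g(n,d,K)/\lambda$. Then \eqref{eq:unc} is globally exponentially stable, uniformly in the initial time and in $\delta$. This remains true if $\delta$ takes a different value in $[1/\Delta,\Delta]$ on each grid interval.
\item[(b)] Let $n\ge3$, $K\ge2$ and $\tau\le c\,n^2dK/\lambda$. On the grid $t_k=k\tau$ there is a continuous periodic system of the form \eqref{eq:unc} that has the frozen bound $(K,\lambda)$ for every $\delta>0$, is exponentially stable for $0<\delta<\Delta$, and is not exponentially stable for $\delta=\Delta$.
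\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every permitted choice of $\delta$ gives a system covered by Theorem~\ref{thm:stab}(a), with the same constants.

(b) Take $\mathcal A=-\lambda I$ and the function $\mathcal B$ from the proof of Theorem~\ref{thm:stab}(b). The frozen bound holds for all $\delta>0$. The spectral radius of the monodromy matrix is continuous in $\delta$, less than one at $\delta=0$, and greater than one at $\delta=1$. Let $\delta_*>0$ be the first value at which it equals one, and replace $\mathcal B$ by $(\delta_*/\Delta)\mathcal B$.
\end{proof}

\begin{remark}
In (b) the frozen-time gain margin is infinite, while the true upper margin $\Delta$ can be arbitrarily close to one.
\end{remark}

\section{An Extremal Example}

This section proves the lower bounds used above and does not depend on Section III. We start from a rotating Jordan block, a classical type of counterexample to the frozen-time method. Its coefficients are not polynomials of low degree. We reproduce them by adding fast states, as in singular perturbation theory \cite{kko}. The point of the construction is that $O(n)$ states suffice to produce a number of turns of order $n^2d$.

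Fix $K\ge2$. Call a Lipschitz family $A(t)$, $t\in[0,1]$, of real or complex Hurwitz matrices \emph{$\Gamma$-amplifying} if
\[
\sup_{t\in[0,1],\,s\ge0}\|e^{sA(t)}\|<K\qquad\text{and}\qquad
\|e^{hA(1)}\Phi_A(1,0)e^{hA(0)}\|>\Gamma\quad\text{for }h\in\{0,\tfrac1{20}\}.
\]
The last product is the transition matrix on $[-h,1+h]$ when $A$ is extended by its end values. By compactness, the frozen semigroups of such a family decay exponentially, uniformly in $t$. Hence the property survives Lipschitz perturbations that are small enough in the supremum norm. It also survives three other operations: adjoining a diagonal block $-I$, regarding $\C^n$ as $\R^{2n}$, and adding $i\omega(t)I$ for a real Lipschitz function $\omega$.

\begin{lemma}\label{lem:seed}
Let $\nu>0$, $\phi(t)=4\nu\arctan(t/4)$, $v=(\cos\phi,-\sin\phi)^\top$ and $w=(\sin\phi,\cos\phi)^\top$. For every Lipschitz $\rho:[0,1]\to[\frac{16}{17},1]$, the family
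\[
B=-\tfrac12\nu K\,I+\nu K^2\rho\,vw^\top
\]
is $e^{\nu K/4}$-amplifying.
\end{lemma}

\begin{proof}
Since $(vw^\top)^2=0$, we have $\|e^{sB}\|\le\max_{u\ge0}e^{-u}(1+2Ku)=2Ke^{-1+1/(2K)}\le2e^{-3/4}K<K$. In the orthonormal coordinates $(v^\top x,w^\top x)$ the system matrix is
\[
\begin{bmatrix}-\nu K/2&\nu K^2\rho-\dot\phi\\ \dot\phi&-\nu K/2\end{bmatrix}.
\]
On $[0,1]$ we have $\frac{16}{17}\nu\le\dot\phi\le\nu$. So the off-diagonal entries are at least $0.69\,\nu K^2$ and $0.94\,\nu$, and the geometric mean of these two numbers exceeds $0.8\,\nu K$. On the two extensions $\dot\phi=0$ and the off-diagonal entries are nonnegative. By entrywise comparison with constant matrices, the transition matrix on $[-h,1+h]$ in these coordinates has spectral radius greater than $\exp(0.8\,\nu K-1.1\,\nu K/2)=e^{\nu K/4}$.
\end{proof}

\begin{lemma}\label{lem:fast}
Let $F,G,H,J$ be Lipschitz matrix functions on $[0,1]$, where $J$ is lower triangular and its diagonal entries have negative real parts. If $A_r=F-GJ^{-1}H$ is $\Gamma$-amplifying, then so is
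\[
\begin{bmatrix}F&GZ^{-1}\\ \varepsilon^{-1}ZH&\varepsilon^{-1}ZJZ^{-1}\end{bmatrix}
\]
for some constant positive diagonal matrix $Z$ and some $\varepsilon>0$.
\end{lemma}

\begin{proof}
Take $Z=\eta\diag(1,\varrho,\varrho^2,\dots)$ and absorb it into $G,H,J$. This does not change $A_r$. Fix $\varrho$ so small that $J+J^*\preceq-4\kappa I$ on $[0,1]$ for some $\kappa>0$. The matrix $L=-J^{-1}H$ has norm $O(\eta)$. For the state $(x,z)$, put $w=z-Lx$. This change of variables and its inverse have norm $1+O(\eta)$, and
\[
\dot x=A_rx+Gw,\qquad\dot w=(\varepsilon^{-1}J-LG)w-(LA_r+\dot L)x .
\]
These equations describe the time-varying system on $[-h,1+h]$. With constant coefficients and $\dot L=0$, they also describe each frozen system on $[0,\infty)$.

Fix $\eta$ and an initial state $(x,w)$ of norm one. Let $x^0$ and $w^0$ solve $\dot x^0=A_rx^0$ and $\dot w^0=(\varepsilon^{-1}J-LG)w^0$ with this initial state. For small $\varepsilon$, the transition matrix of the second equation over an elapsed time $s$ has norm at most $e^{-\kappa s/\varepsilon}$. That of the first is uniformly bounded and integrable in both settings. Variation of constants gives, with suprema over any finite initial time interval,
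\[
\sup|w-w^0|\le O(\varepsilon)\sup|x|,\qquad\sup|x-x^0|\le O(\varepsilon)(1+\sup|x|).
\]
Hence $(x,w)=(x^0,w^0)+O(\varepsilon)$, uniformly in time, in the frozen parameter and in the initial state.

Both strict inequalities in the definition therefore pass from $A_r$ to the enlarged family, if first $\eta$ and then $\varepsilon$ is taken small enough. For the second inequality we use initial states with $w=0$. The same estimate bounds the frozen solutions after a small fixed positive multiple of $I$ is added to the enlarged matrix. So that matrix is Hurwitz.
\end{proof}

\begin{theorem}\label{thm:example}
For all $n\ge3$, $d\ge1$ and $K\ge2$ there is a real $n\times n$ matrix polynomial of degree at most $d$ that is $\exp(14c\,n^2dK)$-amplifying.
\end{theorem}

\begin{proof}
Let $k=\max\{1,\lfloor d/2\rfloor\}$, so that $k\ge d/3$.

\emph{Case $3\le n\le15$.} Take $\nu=k/4$ in Lemma~\ref{lem:seed}, so that $\phi$ is the argument of $(4+it)^k$. Then $\tilde v=(16+t^2)^{k/2}v$ and $\tilde w=(16+t^2)^{k/2}w$ are real polynomial vectors of degree at most $k$. If $d\ge2$, take $\rho=1$ and the scalar $J=-(16+t^2)^k$. If $d=1$, take $\rho=(16+t^2)/17$ and $J=-17$. In both cases $B=F-GJ^{-1}H$ with $F=-\frac12\nu KI$, $G=\nu K^2\tilde v$ and $H=\tilde w^\top$. Lemma~\ref{lem:fast} gives a real $3\times3$ polynomial family of degree at most $d$ that is $e^{kK/16}$-amplifying. We adjoin a block $-I$ to reach dimension $n$. This suffices, because $k/16\ge d/48\ge14c\,n^2d$ for $n\le15$.

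\emph{Case $n\ge16$.} Let $q=\lfloor(n-4)/12\rfloor$, so that $q\ge n/27$. Take $\nu=q^2k/4$ and $\rho=1$. Put $\psi(t)=2qk\arctan(t/4)$ and $\omega=\cos\psi$, so that $2\phi=q\psi$. The matrix $vw^\top$ is affine in $\cos2\phi$ and $\sin2\phi$. Hence, with the Chebyshev polynomials $T_q$ and $U_{q-1}$ and constant matrices $B_j$,
\[
B=B_0+T_q(\omega)B_1+\sin\psi\;U_{q-1}(\omega)B_2 .
\]
Replace $\omega$ in this formula by
\[
\frac{\gamma\omega}{\gamma+i\omega}=\frac{i\gamma^2}{\gamma+i\omega}-i\gamma ,
\]
which tends to $\omega$ uniformly as $\gamma\to\infty$. For a large fixed $\gamma$ the family is still $e^{\nu K/4}$-amplifying. It now has the form $F+\sum_{j=1}^qG_j(\gamma+i\omega)^{-j}$, where $F$ and the $G_j$ are affine in $\sin\psi$. This equals $F-GJ^{-1}H$ with
\[
G=[\,G_1\ \cdots\ G_q\,],\qquad H=[\,I_2\ \ 0\ \cdots\ 0\,]^\top,\qquad J=\mathcal N-(\gamma+i\omega)I_{2q},
\]
where $\mathcal N$ is the lower shift matrix with $2\times2$ identity blocks.

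Apply Lemma~\ref{lem:fast}, and then add $i\omega(t)\varepsilon^{-1}I$ to the resulting matrix. This addition cancels all time dependence in the $2q$ fast rows. The first two rows are affine in $\cos\psi$ and $\sin\psi$. We thus have an $e^{\nu K/4}$-amplifying family of dimension $2q+2$ of the form
\begin{equation}\label{eq:mid}
M_0+W\big(e^{i\psi}M_++e^{-i\psi}M_-\big),\qquad W=[\,I_2\ \ 0\,]^\top,
\end{equation}
where $M_0,M_\pm$ are constant and $M_\pm$ have two rows.

It remains to generate $e^{\pm i\psi}$. We have $e^{i\psi}=(a_1/a_2)^q$, where
\[
(a_1,a_2)=\big((4+it)^{2k},\,(16+t^2)^k\big)\ \text{ if }d\ge2,\qquad(a_1,a_2)=(4+it,\,4-it)\ \text{ if }d=1 .
\]
In both cases $a_1,a_2$ have degree at most $d$ and $\operatorname{Re}a_2>0$. Then $e^{i\psi}WM_+=-G_+J_+^{-1}H_+$ with
\[
G_+=[\,0\ \cdots\ 0\ \ W\,],\qquad H_+=a_1[\,I_2\ \ 0\ \cdots\ 0\,]^\top M_+,\qquad J_+=a_1\mathcal N-a_2I_{2q}.
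\]
The same formulas with $\bar a_1,\bar a_2,M_-$ produce $e^{-i\psi}WM_-$. Apply Lemma~\ref{lem:fast} to \eqref{eq:mid} with $F=M_0$ and the fast block $\diag(J_+,J_-)$. The result is a complex polynomial family of degree at most $d$ and dimension $6q+2$. Its real dimension is $12q+4\le n$, and we adjoin a block $-I$ if necessary. Finally,
\[
\frac{\nu K}{4}=\frac{q^2kK}{16}\ge\frac{n^2dK}{27^2\cdot48}\ge14c\,n^2dK .\qedhere
\]
\end{proof}

\section{Conclusion}

For piecewise polynomial LTV systems, a frozen bound $(K,\lambda)$ controls the true transition matrix up to a factor $e^{g}$ per grid interval. The exponent $g$ depends only on the dimension, the degree and $K$. A grid spacing above $g/\lambda$ therefore justifies frozen-time stability and gain margin analysis, with no assumption on the size or rate of change of the matrices. For $n\ge3$ and $K\ge n^{12}d$, the exponent $g$ and the product of $\lambda$ with the critical spacing are both of order $n^2dK$. We have not shown that this order persists down to $K=2$, where our bounds differ by a factor of order $n^{3/2}$. The results concern the worst case over the class. For a given model, a direct test such as that of \cite{akr} can be much less conservative.

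\end{document}
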